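\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}

\title[Undecidability of draws in percolation games]{Undecidability of draws in percolation games on edge-weighted multi-type Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Give the edges of a rooted random tree independent weights $-1$, $0$, $1$, with probabilities $p_{-1}$, $p_0$, $p_1$. Two players take turns pushing a token away from the root, each adding to her own capital the weights of the edges she uses. A player wins when her capital reaches a target $\kappa$, and loses when it reaches $0$ or when she cannot move. Karmakar, Podder, Roy and Sadhukhan introduced this game on Galton-Watson trees and asked for verifiable criteria for the absence of draws.

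We fix any positive rational $p_{-1},p_0,p_1$, and consider multi-type offspring laws with finitely many types, finite support and rational probabilities. We prove that it is undecidable whether such a law has draws for some finite $\kappa\geqslant5$, and also whether it has draws in the game without a target. For a given finite $\kappa$, written in binary, the question is decidable but EXPTIME-hard. The reason is that the existence of draws can be made to follow the sign of an arbitrary two-dimensional polynomial recurrence. It follows that the critical points of affine families of such laws are exactly the upper semicomputable numbers in $[0,1]$, so that they need not be computable.

For trees with a single type, decidability remains open. There we disprove the monotonicity conjecture of the same authors: for Poisson offspring with mean slightly above $e$ and all large $\kappa$, turning some weights $0$ into $-1$ can create draws.
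\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $T$ be a rooted random tree whose edges carry independent weights, equal to $-1$, $0$ and $1$ with probabilities $p_{-1}$, $p_0$ and $p_1$. In the \emph{percolation game} of Karmakar, Podder, Roy and Sadhukhan \cite{KPRS}, a token starts at the root. Two players, who see the whole weighted tree, push it alternately from a vertex to one of its children. The weight of the edge used is added to the capital of the player who moved. She wins if her capital reaches a target $\kappa$, and she loses if it reaches $0$ or if she has no move. When neither player can force a win, the game is a draw. We write $d_{i,j}$ for the probability of a draw when the initial capitals are $i$ and $j$.

Our starting point is the main question left open in \cite{KPRS}. For a Galton-Watson tree, that paper shows that draws are absent exactly when a certain map on $(\kappa-1)\times(\kappa-1)$ matrices has only one fixed point. It turns this into explicit inequalities for $\kappa=2$ and four families of offspring distributions, and it gives sufficient conditions for $\kappa=3$. Its authors ask for verifiable criteria at larger $\kappa$, and they conjecture that draws persist whenever $p_{-1}$ and $p_1$ are lowered.

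We keep the rules and the i.i.d.\ weights, and we allow the Galton-Watson tree to have finitely many types. The types govern only the shape of the tree, and the fixed point criterion of \cite{KPRS} carries over. Nevertheless, we show that no algorithm can decide whether this criterion holds for all $\kappa\geqslant5$.

The two capitals may suggest a two-counter machine, but the usual simulation is not available. The tree cannot order a capital to go up or down, because the weights are independent of it. There is no test for zero, because a capital that reaches $0$ ends the game. Moreover, more capital never harms a player, so each winning probability is monotone in each capital and cannot itself display the space-time pattern of a computation. We store the computation in \emph{differences} of winning probabilities, where the randomness of the weights can be undone exactly. A second part of the tree, tuned to a discontinuous phase transition, then converts the sign of one tiny difference into the presence or absence of draws.

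Here is an informal summary of the results. The first three hold for all fixed positive rational $p_{-1},p_0,p_1$, and concern multi-type laws with finite support and rational probabilities. Theorem~\ref{thm:main} starts from any polynomial recurrence on the quadrant. It produces a law whose game with target $\kappa\geqslant5$ has draws exactly when the corresponding diagonal term of the recurrence is non-negative. Theorem~\ref{thm:undec} deduces undecidability, even under the promise that $d_{1,1}$ is either $0$ or close to $1$. Theorem~\ref{thm:phase} determines which numbers are critical points of affine families of laws. Finally, Theorem~\ref{thm:poisson} returns to a single type, and refutes the conjecture of \cite{KPRS} for Poisson trees with mean slightly above $e$ and large $\kappa$.

\subsection{Organization of the rest of the paper}
Earlier work is reviewed in \S\ref{sec:lit}, and the model is defined in \S\ref{sec:model}. The results are stated in \S\ref{sec:results}, and \S\ref{sec:examples} gives examples and describes the limits of what we prove. All proofs are in \S\ref{sec:proofs}. The recurrence relations are derived in \S\ref{sec:rec}, the two halves of the construction occupy \S\ref{sec:compute} and \S\ref{sec:detect}, and Theorems~\ref{thm:main}--\ref{thm:phase} are deduced in \S\ref{sec:mainproof} and \S\ref{sec:conseq}. The proof of Theorem~\ref{thm:poisson}, in \S\ref{sec:poisson}, is independent of the construction.

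\section{Literature review and motivations}\label{sec:lit}

Holroyd and Martin \cite{HM} studied normal, mis\`ere and escape games on Galton-Watson trees. They found both continuous and discontinuous phase transitions for draws, and showed that the normal game on a Poisson$(\lambda)$ tree has draws exactly when $\lambda>e$. Traps and targets were added in \cite{KPRS0}, and capitals in \cite{KPRS}. Podder \cite{Podder} studied games without capitals on multi-type Galton-Watson trees. Angel, Ray and Spinka \cite{ARS} studied the value of a game on regular trees in which random edge-weights are collected in a single account. To our knowledge, no undecidability result was known for any of these games.

For properties of random trees that can be checked with finite memory, the theory is effective. Niwi\'nski, Parys and Skrzypczak \cite{NPS} proved that the probability of any regular property of a tree generated by a branching process is an algebraic number that can be computed. On the other side, Larsson and W\"astlund \cite{LW} proved an undecidability theorem for deterministic games played with heaps of matches, by making the set of losing positions draw the evolution of a cellular automaton. This is the closest result about games that we know. Their construction prescribes the change in each heap, and it needs losing positions that are not monotone in the heap sizes. Neither feature is present here. Uncomputable phase diagrams were constructed for quantum spin systems by Bausch, Cubitt and Watson \cite{BCW}. The form of Theorem~\ref{thm:phase}(2) is modelled on the characterization of entropies by Hochman and Meyerovitch \cite{HoMe}.

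Several of our tools have precedents. Embedding a signed system in a stochastic one, at the cost of a small factor, goes back to Turakainen \cite{Tur}. Etessami and Yannakakis \cite{EY} encoded arithmetic circuits in the termination probabilities of recursive Markov chains and branching processes, and obtained hardness results in this way. Producing a sharp threshold from layers of ``and'' and ``or'' is the amplification method of Moore and Shannon \cite{MS}. The instability behind Theorem~\ref{thm:poisson} is that of a lattice front centred on a site, known in physics through the Peierls-Nabarro barrier \cite{BK}.

\section{Model description}\label{sec:model}

\subsection{The game on a deterministic edge-weighted tree}
Consider a rooted tree in which every vertex has finitely many children and every edge has a weight in $\{-1,0,1\}$. Let $\kappa\in\{2,3,\ldots\}\cup\{\infty\}$, and let $I$ be the set of integers $i$ with $0<i<\kappa$. The case $\kappa=\infty$ is the game without a target.

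In the \emph{position} $(u,i,j)$, where $i,j\in I$, the token is at $u$, the player to move has capital $i$, and her opponent has capital $j$. If $u$ is a leaf, the mover loses. Otherwise she chooses a child $v$ of $u$. If the edge to $v$ has weight $s$, she wins when $i+s=\kappa$ and loses when $i+s=0$. In all other cases her opponent moves from $(v,j,i+s)$. Thus a move that ruins the mover loses even if it ends at a leaf, as in the recurrences of \cite{KPRS}.

A position is \emph{won} if the mover can force a win, \emph{lost} if her opponent can, and \emph{drawn} otherwise. Its \emph{duration} is the least number of moves within which the winner can force her win, and is infinite for a drawn position.

\subsection{The game on a random edge-weighted tree}
An \emph{offspring law} $\chi$ consists of a finite set of types, a root type $o$, and a probability generating function $G_a$ for each type $a$. The coefficient of $\prod_b y_b^{n_b}$ in $G_a$ is the probability that a vertex of type $a$ has $n_b$ children of type $b$ for every $b$. Vertices reproduce independently. Given the tree, the edge-weights are i.i.d., and equal $s$ with probability $p_s$. With one type, this is the model of \cite{KPRS}.

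We call $\chi$ a \emph{finite law} if every $G_a$ is a polynomial with rational coefficients. Such a law is given to an algorithm by listing these polynomials. An \emph{affine family} is a family $\chi_\theta=(1-\theta)\chi_0+\theta\chi_1$, $\theta\in[0,1]$, where $\chi_0$ and $\chi_1$ are finite laws with the same types and root type, and the generating functions are mixed type by type.

For the position with the token at the root and capitals $i,j$, we let $d_{i,j}$ be the probability that it is drawn, and $\mathcal T_{i,j}$ its duration. We say that the game \emph{has draws} if $d_{i,j}>0$ for some $i,j\in I$.

\section{Main results of this paper}\label{sec:results}

In Theorems~\ref{thm:main}--\ref{thm:phase} and Corollary~\ref{cor:primes}, we fix arbitrary \emph{positive rational} numbers $p_{-1},p_0,p_1$ with sum $1$, and a rational $\varepsilon\in(0,1)$.

A \emph{program} is a map $\Phi:\R^r\times\R^r\times\R\to\R^r$, for some $r\geqslant1$, whose coordinates are polynomials with rational coefficients. For $\theta\in[0,1]$, it defines vectors $v_{i,j}\in\R^r$ by
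\begin{equation}\label{eq:program}
v_{0,j}=v_{i,0}=0,\qquad v_{i,j}=\Phi(v_{i-1,j},v_{i,j-1},\theta)\quad\text{for } i,j\geqslant1 .
\end{equation}
Its \emph{output} $s_\kappa(\theta)$ is the first coordinate of $v_{\kappa-1,\kappa-1}$.

\begin{theorem}\label{thm:main}
There is an algorithm that turns each program into an affine family $(\chi_\theta)$ with the following properties, for every $\theta\in[0,1]$ and every finite $\kappa\geqslant5$.
\begin{enumerate}
\item If $s_\kappa(\theta)<0$, then for all $i,j\in I$ we have $d_{i,j}=0$, and $\mathcal T_{i,j}$ has an exponentially decaying tail.
\item If $s_\kappa(\theta)\geqslant0$, then $d_{i,j}>0$ for all $i,j\in I$, and $d_{1,1}\geqslant1-\varepsilon$.
\end{enumerate}
On programs of bounded degree, the algorithm runs in polynomial time.
\end{theorem}

Programs can simulate Turing machines. This leads to the next theorem, whose first part concerns the expected duration as well as draws.

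\begin{theorem}\label{thm:undec}
The following hold for finite laws.
\begin{enumerate}
\item No algorithm distinguishes the laws that have no draws, and finite expected durations, for every finite $\kappa\geqslant5$, from the laws that have $d_{1,1}\geqslant1-\varepsilon$ for all sufficiently large finite $\kappa$.
\item For $\kappa=\infty$, no algorithm distinguishes the laws that have no draws from those that have $d_{1,1}\geqslant1-\varepsilon$.
\item Given a law and a finite $\kappa$ written in binary, it is decidable whether the game has draws. This problem is EXPTIME-hard, and so has no polynomial-time algorithm.
\end{enumerate}
\end{theorem}

We turn to phase transitions. For an affine family, let $\mathcal D_\kappa$ be the set of $\theta\in[0,1]$ for which the game with target $\kappa$ has draws. The \emph{critical point} of the family is
\[
\theta_c=\inf\bigcup_{5\leqslant\kappa<\infty}\mathcal D_\kappa,\qquad\text{where }\inf\emptyset=1 .
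\]
A set $O\subseteq[0,1]$ is \emph{effectively open} if it is the intersection of $[0,1]$ with the union of a computably enumerable family of open intervals with rational endpoints. A real number is \emph{upper semicomputable} if the set of rationals that exceed it is computably enumerable.

\begin{theorem}\label{thm:phase}
The following hold for affine families.
\begin{enumerate}
\item For every effectively open $O\subseteq[0,1]$, there is a family with $\mathcal D_5\subseteq\mathcal D_6\subseteq\cdots$ and $\bigcup_{5\leqslant\kappa<\infty}\mathcal D_\kappa=O$.
\item A number in $[0,1]$ is the critical point of some family if and only if it is upper semicomputable. The family can then be chosen so that there are no draws for $\theta\leqslant\theta_c$ and any finite $\kappa\geqslant5$, while for each $\theta>\theta_c$ we have $d_{1,1}\geqslant1-\varepsilon$ for all sufficiently large finite $\kappa$.
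\end{enumerate}
\end{theorem}

The dependence on the target can be just as irregular.

\begin{corollary}\label{cor:primes}
There is a finite law such that, for every finite $\kappa\geqslant5$, the game has draws if and only if $\kappa$ is prime.
\end{corollary}

Our last result is about a single type. It is conjectured in \cite[\S5]{KPRS} that, for every offspring distribution, a positive $d_{i,j}$ stays positive when $p_0$ is raised and neither $p_{-1}$ nor $p_1$ is raised. For Poisson$(\lambda)$ offspring and $\kappa=2$ this is true, since draws then occur exactly when $p_0\lambda e^{-\lambda p_1}>e$ \cite[Theorem 4.4]{KPRS}. It fails for large $\kappa$.

\begin{theorem}\label{thm:poisson}
Let $p>0$ be sufficiently small, and let the tree have one type, with Poisson$(e^{1+2p})$ offspring.
\begin{enumerate}
\item If $(p_{-1},p_0,p_1)=(0,1-p,p)$, the game has no draws for any finite $\kappa$.
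\item If $(p_{-1},p_0,p_1)=(p,1-2p,p)$, then for all sufficiently large finite $\kappa$ (depending on $p$) we have $d_{i,j}>0$ for all $i,j\in I$.
\end{enumerate}
\end{theorem}

\section{Examples, and a discussion of the results of \S\ref{sec:results}}\label{sec:examples}

The program $\Phi(a,b,\theta)=-1-a$, with $r=1$, has output $0$ for odd $\kappa$ and $-1$ for even $\kappa$. It gives a tree on which a target $\kappa\geqslant5$ allows draws exactly when it is odd. A Turing machine that searches for a counterexample to Goldbach's conjecture gives a finite law that has no draws for all finite $\kappa\geqslant5$ exactly when the conjecture is true.

Let $\mathcal H\subseteq\{1,2,\ldots\}$ be the set of indices of the Turing machines that halt. The number $1-\sum_{n\in\mathcal H}4^{-n}$ is upper semicomputable but not computable, and by Theorem~\ref{thm:phase} it is a critical point. The effectively open set $\bigcup_{n\in\mathcal H}(\frac34 2^{-n},\frac54 2^{-n})$ contains $2^{-n}$ exactly when $n\in\mathcal H$. So the existence of draws for some finite $\kappa\geqslant5$ is undecidable even within one affine family, where the types and the possible offspring are fixed and the input is a single rational number.

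For some offspring distributions, a counterexample to the conjecture of \cite{KPRS} can be read off from \cite[Theorem 4.4]{KPRS} itself. Take $\kappa=2$ and $p_1=0$, and give a vertex $100$ children with probability $0.95$ and none otherwise. Then there are draws at $p_{-1}=1/2$ but not at $p_{-1}=0$. The point of Theorem~\ref{thm:poisson} is that large capitals destroy monotonicity in a family where it holds for $\kappa=2$.

We end with what is not proved. The laws of Theorem~\ref{thm:main} have many types and are reducible. Their probabilities satisfy exact relations that depend on $p_{-1},p_0,p_1$, so we claim no stability under perturbation. The parameter in Theorem~\ref{thm:phase} belongs to the offspring law, not to the weights. Theorem~\ref{thm:main} says nothing about $\kappa\leqslant4$. Finally, we do not know whether the existence of draws for some finite $\kappa$ is decidable for finite laws with one type.

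\section{Formal proofs}\label{sec:proofs}

\subsection{Notation, and the recurrence relations of the game}\label{sec:rec}

An \emph{array} is a bounded real function on $I^2$, whose entries outside $I^2$ are read as $0$. Products, powers and inequalities of arrays are taken entrywise. A bracket $[\,\cdot\,]$ is the indicator of the condition inside it, viewed as an array in $(i,j)$. For $\kappa=\infty$ we set $[i=\kappa-1]=[j=\kappa-1]=0$. Define
\begin{equation}\label{eq:AY}
(Ax)_{i,j}=\sum_{s=-1}^{1}p_s\,x_{j,i+s},\qquad Yx=1-p_1[i=\kappa-1]-Ax .
\end{equation}
The operator $A$ has supremum norm at most $1$. The map $Y$ reverses order and preserves the set of $[0,1]$-valued arrays. If all $p_s$ are positive, two steps of $A$ can change each index by any of $-1,0,1$, and hence
\begin{equation}\label{eq:irr}
x\geqslant0,\ x\not\equiv0,\ 0<\eta<1\quad\Longrightarrow\quad \sum_{n\geqslant0}\eta^nA^nx>0\ \text{ everywhere}.
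\end{equation}

For a tree whose root has type $a$, let $\ux^a_{i,j}$ be the probability that the position at the root with capitals $i,j$ is lost, and $\ox^a_{i,j}$ the probability that it is not won. Thus $d=\ox^o-\ux^o$. On collections $x=(x^a)_a$ of $[0,1]$-valued arrays, define
\[
g(x)^a=G_a\big((Yx^b)_b\big).
\]
The next lemma is the multi-type form of \cite[Theorem 4.1]{KPRS}, with the same proof.

\begin{lemma}\label{lem:rec}
We have $g(\ux)=\ox$ and $g(\ox)=\ux$. The collections $\ux$ and $\ox$ are the limits of $g^{2n}(0)$ and $g^{2n}(1)$, and are the least and the greatest fixed point of $g^2=g\circ g$. Moreover,
\[
\mathbf P[\mathcal T_{i,j}>2n]\leqslant\big(g^{2n}(1)-g^{2n}(0)\big)^o_{i,j}.
\]
\end{lemma}

\begin{proof}
Say that no position is decided at stage $0$. A position is won at stage $n+1$ if some move reaches the target or leads to a position lost at stage $n$. It is lost at stage $n+1$ if every move ruins the mover or leads to a position won at stage $n$. A position decided at stage $n$ has duration at most $n$. By K\"onig's lemma, every won or lost position is decided at some finite stage.

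Let $\ux^{(n)}$ and $\ox^{(n)}$ be the probabilities of being lost, and of not being won, at stage $n$. These converge monotonically to $\ux$ and $\ox$. The move to a given child of type $b$ fails to win at stage $n+1$ with probability $Y\ux^{(n),b}$, and it loses at that stage with probability $Y\ox^{(n),b}$. Different children are independent. Hence $\ox^{(n+1)}=g(\ux^{(n)})$ and $\ux^{(n+1)}=g(\ox^{(n)})$, with $\ux^{(0)}=0$ and $\ox^{(0)}=1$. All claims follow, because $g$ is continuous and reverses order.
\end{proof}

\subsection{Computing with differences of probabilities}\label{sec:compute}

From here until the end of \S\ref{sec:conseq}, the $p_s$ are positive and rational, and we write $q=p_{-1}$. In the constructions, $5\leqslant\kappa\leqslant\infty$.

A \emph{circuit} is an affine family, with no root type specified, whose mean offspring matrix has spectral radius less than $1$ for every $\theta\in[0,1]$. Its trees are almost surely finite, so $\ux^a=\ox^a$ for each type $a$. We denote this array by $x^a$. An array depending on $(\kappa,\theta)$ is \emph{available} if it equals a polynomial in the arrays $Yx^b$ of some circuit. Here the polynomial must have rational coefficients, and neither it nor the circuit may depend on $(\kappa,\theta)$. We can take unions of circuits, so the available arrays form an algebra over $\mathbb Q$.

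Let $*$ be a type that never has children. Then $x^*=1$, and
\begin{equation}\label{eq:leaf}
Yx^*=q[i=1].
\end{equation}

\begin{lemma}\label{lem:diff}
Let $Q_1,\ldots,Q_n$ be polynomials in $n$ variables whose coefficients are available arrays. For every sufficiently small rational $\eta>0$, there is a circuit with types $k^+,k^-$ such that the arrays $\delta_k=x^{k^+}-x^{k^-}$ satisfy
\begin{equation}\label{eq:diff}
\delta_k=\eta\,Q_k(A\delta_1,\ldots,A\delta_n),\qquad 1\leqslant k\leqslant n .
\end{equation}
Each $A\delta_k$ is available.
\end{lemma}

\begin{proof}
Start from a circuit that contains $*$ and provides all the coefficients, and add new types $k^\pm$. Whatever their generating functions are, \eqref{eq:AY} gives $A\delta_k=Yx^{k^-}-Yx^{k^+}$. So $Q_k(A\delta_1,\ldots,A\delta_n)$ is the value, at $y_b=Yx^b$, of a rational polynomial $\widetilde Q_k$ in the variables $y_b$ of the old and new types. By \eqref{eq:leaf}, the polynomial
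\[
\widetilde Q_k(y)-\widetilde Q_k(1,\ldots,1)\,\frac{y_*(y_*-q)}{1-q}
\]
has the same value there, and it vanishes at $(1,\ldots,1)$. Separating its positive and negative terms, write it as $Q_k^+-Q_k^-$. The polynomials $Q_k^\pm$ have non-negative coefficients with the same sum $C_k$. Set
\[
G_{k^\pm}=1-\eta C_k+\eta Q_k^\pm .
\]
For small $\eta$, these are generating functions with mean number of children at most $1/2$. The old types have no children of the new types, so we again have a circuit. Subtracting the equations of Lemma~\ref{lem:rec} for $k^+$ and $k^-$ gives \eqref{eq:diff}.
\end{proof}

The proof shows that the required smallness of $\eta$ depends only on bounds for the degrees of the $\widetilde Q_k$ and for the sums of the absolute values of their coefficients.

\begin{lemma}\label{lem:avail}
The arrays $[i=1]$, $[i=\kappa-1]$, $[j=\kappa-1]$ and the constant array $\theta$ are available. For some rational $\rho\in(0,1)$, so are $E_{i,j}=\rho^{i-1}$ and $E'_{i,j}=\rho^{j-1}$.
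\end{lemma}

\begin{proof}
By Lemma~\ref{lem:diff} with $Q_1=U$, if $U$ is available then so is $AU$. The array $[i=1]$ is available by \eqref{eq:leaf}. Since $A1=1-q[i=1]-p_1[i=\kappa-1]$, so is $[i=\kappa-1]$. The array $1/A1$ is a rational linear combination of $1$ and these two indicators. Hence $[j=\kappa-1]=A[i=\kappa-1]/A1$ is available.

Next apply Lemma~\ref{lem:diff} with $Q_1=1$, and add a type with generating function $\theta G_{1^+}+(1-\theta)G_{1^-}$. Its array is $x^{1^-}+\eta\theta$. So $\theta\,A1$ is available, and therefore so is $\theta$.

Finally, let $\rho=\eta^2$ and
\[
B=\frac{[i\neq1]}{q+p_0\rho+p_1\rho^2[i\neq\kappa-1]} .
\]
From \eqref{eq:AY} we obtain
\begin{equation}\label{eq:exp}
AE=E'\cdot A1,\qquad E=[i=1]+\rho B\cdot AE' .
\end{equation}
The array $B$ is a linear combination of $[i\neq1]$ and $[i=\kappa-1]$ with rational coefficients bounded by $1/q$, whatever $\eta$ is. So for small rational $\eta$, Lemma~\ref{lem:diff} applies to the system
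\[
\delta_1=\eta\big([i=1]+B\cdot A\delta_2\big),\qquad \delta_2=\eta\,A\delta_1/A1 .
\]
For $\eta<\min(q,p_0)$, this system is a contraction in the supremum norm. By \eqref{eq:exp}, its unique bounded solution is $(\eta E,\eta^2E')$. Thus $E'=A\delta_1/(\eta A1)$ is available. By the second identity in \eqref{eq:exp}, so is $E$.
\end{proof}

The operator $A$ averages over the three possible weights. The exponentials let us separate its three terms. For $s\in\{-1,0,1\}$, define
\[
(R_sx)_{i,j}=\rho^{2(i-1)}\,x_{j,i+s}.
\]

\begin{lemma}\label{lem:shift}
Lemma~\ref{lem:diff} remains true if the $Q_k$ in \eqref{eq:diff} are allowed to be polynomials in all the arrays $A\delta_l$ and $R_s\delta_l$, with available coefficients.
\end{lemma}

\begin{proof}
For any array $x$ and $m\in\{0,1,2\}$, we have
\[
E^{2-m}\cdot A\big((E')^mx\big)=\sum_{s=-1}^{1}p_s\rho^{ms}R_sx .
\]
The matrix $(p_s\rho^{ms})_{m,s}$ is a Vandermonde matrix in $\rho^{-1},1,\rho$ with rescaled columns, so it is invertible. Hence there are rationals $\gamma_{s,m}$ with
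\[
R_sx=\sum_{m=0}^2\gamma_{s,m}E^{2-m}\cdot A\big((E')^mx\big).
\]
Introduce three unknowns $\delta_{k,0},\delta_{k,1},\delta_{k,2}$ for each $k$. In $Q_k$, replace $A\delta_l$ by $A\delta_{l,0}$ and $R_s\delta_l$ by $\sum_m\gamma_{s,m}E^{2-m}A\delta_{l,m}$, and call the result $Q_k^\circ$. Apply Lemma~\ref{lem:diff} to the equations $\delta_{k,m}=\eta(E')^mQ_k^\circ$. They force $\delta_{k,m}=(E')^m\delta_{k,0}$. So the arrays $\delta_k=\delta_{k,0}$ satisfy the required system.
\end{proof}

\begin{proposition}\label{prop:signal}
From a program one can construct two circuits, each with distinguished types $+$ and $-$, such that $\sigma=x^+-x^-$ behaves as follows.
\begin{enumerate}
\item In the first circuit, for finite $\kappa\geqslant5$, every entry of $\sigma$ has the same sign (negative, zero or positive) as $s_\kappa(\theta)$.
\item In the second circuit, for $\kappa=\infty$, we have $\sigma\equiv0$ if the first coordinate of $v_{i,j}$ vanishes for all $i,j$. Otherwise $\sigma<0$ everywhere.
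\end{enumerate}
\end{proposition}

\begin{proof}
We use homogeneous coordinates, so that the factors $\eta$ and $\rho^{2(i-1)}$ do no harm. Let $D\geqslant1$ bound the degree of $\Phi$, and define the polynomial map
\[
\widehat\Phi\big((a_0,a),(b_0,b)\big)=a_0^Db_0^D\,\big(1,\Phi(a/a_0,b/b_0,\theta)\big)\in\R^{1+r}.
\]
Its coefficients are polynomials in $\theta$, so they are available. Let $\mathbf e=(1,0,\ldots,0)\in\R^{1+r}$. Apply Lemma~\ref{lem:shift}, with $\eta<1$, to the following system for three $\R^{1+r}$-valued arrays $V,V',V''$ and one scalar array $\sigma$:
\begin{equation}\label{eq:system}
\begin{aligned}
V'&=\eta R_0V, & V&=\eta\,\widehat\Phi\big(R_{-1}V'+[i=1]\mathbf e,\ R_0V''\big),\\
V''&=\eta\big(R_{-1}V+[i=1]\mathbf e\big),\qquad & \sigma&=\eta(S+A\sigma).
\end{aligned}
\end{equation}
Here we write $V=(V^0,V^1,\ldots,V^r)$. We take $S=[i=\kappa-1][j=\kappa-1]R_0V^1$ for the first circuit, and $S=-(R_0V^1)^2$ for the second.

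At $(i,j)$, the first argument of $\widehat\Phi$ is $\mathbf e$ if $i=1$, and a positive multiple of $V_{i-1,j}$ otherwise. The second argument is a positive multiple of $\mathbf e$ if $j=1$, and of $V_{i,j-1}$ otherwise. By \eqref{eq:program} and induction on $i+j$, each $V_{i,j}$ is a positive multiple of $(1,v_{i,j})$. Since $\sigma$ is bounded, $\sigma=\eta\sum_{n\geqslant0}\eta^nA^nS$. Both claims now follow from \eqref{eq:irr}.
\end{proof}

\subsection{Turning a sign into a draw}\label{sec:detect}

We need types that sit exactly at a phase transition for every $\kappa$ at once. To find them, we confine the uncertainty about the outcome to the capitals $(1,1)$.

If a vertex has a leaf child, the mover wins at once unless her capital is $1$ and the edge to the leaf has weight $-1$. By \eqref{eq:leaf}, a vertex with one leaf child and one child with array $x$ has the array
\[
\Gamma x=q[i=1]\cdot Yx,\qquad\text{so that}\qquad(\Gamma x)_{1,j}=q(1-p_0x_{j,1}-p_1x_{j,2}).
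\]
Let $Z(z)$ be the array that equals $z$ at $(1,1)$, equals $q$ at $(1,j)$ for $j\geqslant2$, and vanishes for $i\geqslant2$. It is affine in $z$, and $Z(q)=q[i=1]$. Direct substitution gives
\begin{align}
\Gamma^2x&=Z(\Lambda(x)),\qquad \Lambda(x)=q-q^2(1-q)+q^2\sum_{i,j\leqslant2}p_{i-1}p_{j-1}x_{i,j},\label{eq:loc}\\
\Gamma Z(z)&=Z(q-q^2p_1-qp_0z),\label{eq:neg}\\
q[i=1]\cdot\big(YZ(q)\big)^K&=Z\big(q(1-q+q^2)^K\big)\qquad\text{for integers }K\geqslant0.\label{eq:const}
\end{align}
If $x$ is $[0,1]$-valued, then $\Lambda(x)\in[0,q]$. The negative coefficient of $z$ in \eqref{eq:neg} is what will let the game see a difference of two probabilities.

For $z\in[0,q]$ and positive integers $N,M$, put
\[
u(z)=Y^3Z(z),\qquad H(z)=\Big(Y\big(u(z)^N\big)\Big)^M,\qquad F(z)=\Lambda(H(z)).
\]
Here $Y^3$ is an iterate, while $N$ and $M$ are entrywise powers. For $i,j\leqslant2$,
\begin{equation}\label{eq:H}
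H_{i,j}(z)=\Big(1-\sum_sp_s\,u_{j,i+s}(z)^N\Big)^M .
\end{equation}
The entries appearing in \eqref{eq:H} do not depend on $\kappa\geqslant5$. Indeed, they involve at most two moves of each player, starting from capitals at most $2$, so no capital exceeds $4$. The entries of $u$ are affine in $z$, with slopes in $[-1,0]$. Hence $F:[0,q]\to[0,q]$ is a non-decreasing polynomial with rational coefficients, and it does not depend on $\kappa$.

For $i,j\leqslant2$, let $U_{i,j}(z)=\max_su_{j,i+s}(z)$. The slope of $u_{1,1}$ is at most $-p_0^3$. That of $u_{1,2}$ is at most $-p_0^2q$, because of the path $(1,2)\to(2,1)\to(1,1)\to(1,1)$. So $U_{1,1}$ is continuous and strictly decreasing.

\begin{lemma}\label{lem:step}
Let $\tau\in(0,1)$, $\zeta>0$ and $i,j\leqslant2$. Take $M=\lceil\tau^{-N}\rceil$ and let $N\to\infty$. Then $H_{i,j}\to1$ uniformly on $\{U_{i,j}\leqslant\tau-\zeta\}$, and $H_{i,j}\to0$ uniformly on $\{U_{i,j}\geqslant\tau+\zeta\}$. The derivative $H'_{i,j}$ tends to $0$ uniformly on both sets.
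\end{lemma}

\begin{proof}
Let $\underline p=\min_sp_s$. The sum in \eqref{eq:H} lies between $\underline p\,U_{i,j}^N$ and $U_{i,j}^N$, and its derivative is at most $NU_{i,j}^{N-1}$ in absolute value. On the first set, both $1-H_{i,j}$ and $|H_{i,j}'|$ are at most $MN(\tau-\zeta)^{N-1}$. On the second, both $H_{i,j}$ and $|H'_{i,j}|$ are at most $MN\exp\{-(M-1)\underline p(\tau+\zeta)^N\}$. Both bounds tend to $0$.
\end{proof}

\begin{lemma}\label{lem:fold}
There are integers $N,M$, rationals $t\in(0,1)$ and $c\in(0,(1-t)q)$, and reals $0<z_0<z_2<q$ and $\beta_0>0$, such that the equation
\begin{equation}\label{eq:scalar}
z=c+\beta+tF(z),\qquad z\in[0,q],
\end{equation}
has the following properties.
\begin{enumerate}
\item For $0<\beta\leqslant\beta_0$, it has exactly one solution, and $tF'<1$ at that solution.
\item For $-\beta_0\leqslant\beta\leqslant0$, it has a solution in $[0,z_0]$ and a solution in $[z_2,q]$.
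\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\tau\in(U_{1,1}(q),U_{1,1}(0))$ different from all $U_{i,j}(0)$ and $U_{i,j}(q)$, and let $M=\lceil\tau^{-N}\rceil$. By Lemma~\ref{lem:step}, there is $\omega\in(0,q/2)$ such that $F'\to0$ uniformly on $[0,\omega]\cup[q-\omega,q]$. Also $H_{1,1}$ tends to $0$ on the left of an interior point of $[0,q]$, and to $1$ on its right. Since $F'\geqslant q^2p_0^2H_{1,1}'$, we get $\max F'\to\infty$. Fix $N$ so large that $\max F'>q/\omega$ and the smallest point $z_1$ at which $F'$ attains its maximum lies in $(\omega,q-\omega)$.

The polynomial $F'$ is not constant. So there are $a,b$ with $\omega<a<z_1<b<q-\omega$ such that $F'$ increases strictly on $[a,z_1]$ and decreases strictly on $[z_1,b]$. For a rational $z_0\in(a,z_1)$, put
\[
t=1/F'(z_0),\qquad\psi(z)=z-tF(z),\qquad c=\psi(z_0).
\]
As $z_0\uparrow z_1$, the function $\psi$ converges in $C^1$ to $z-F(z)/F'(z_1)$. This limit is strictly increasing, and its derivative is positive on $[0,a]$ and at $b$. Hence, for $z_0$ close enough to $z_1$, we have $tq<\omega$, and there is $z_2\in(z_1,b)$ with
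\[
\psi'>0\text{ on }[0,z_0)\cup(z_2,b],\qquad\psi'<0\text{ on }(z_0,z_2),\qquad\min_{[b,q]}\psi>c .
\]
Since $0\leqslant F\leqslant q$, we have $0<z_0-tq\leqslant c\leqslant z_0<(1-t)q$. Choose $\beta_0>0$ smaller than each of $c$, $c-\psi(z_2)$ and $\min_{[b,q]}\psi-c$.

Equation \eqref{eq:scalar} reads $\psi(z)=c+\beta$. For $|\beta|\leqslant\beta_0$ it has exactly one solution in $(z_2,b)$, where $\psi'>0$, and none in $[b,q]$. On $[0,z_2]$, the maximum of $\psi$ is $\psi(z_0)=c$, and $\psi(0)\leqslant0$. So there is no solution in $[0,z_2]$ if $\beta>0$, and there is one in $[0,z_0]$ if $\beta\leqslant0$.
\end{proof}

\begin{proposition}\label{prop:detect}
Take a circuit with types $+$ and $-$, and put
\[
\widehat\sigma=\sum_{i,j\leqslant2}p_{i-1}p_{j-1}\,(x^+-x^-)_{i,j}.
\]
One can add finitely many types, including a root type, so that the following hold for all $\theta$ and all $5\leqslant\kappa\leqslant\infty$. The generating functions of the added types are rational polynomials that depend only on $p_{-1},p_0,p_1$ and $\varepsilon$.
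\begin{enumerate}
\item If $\widehat\sigma<0$, then $d\equiv0$. If also $\kappa<\infty$, every $\mathcal T_{i,j}$ has an exponentially decaying tail.
\item If $\widehat\sigma\geqslant0$, then $d>0$ everywhere and $d_{1,1}\geqslant1-\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the constants of Lemma~\ref{lem:fold}.

\emph{Step 1: the input.} Let $z^\pm=\Lambda(x^\pm)$, so that $z^+-z^-=q^2\widehat\sigma$. Choose $K$ with $q(1-q+q^2)^K<c/(1-t)$. By \eqref{eq:loc}--\eqref{eq:const}, we can extend the circuit so that it has four types with the arrays
\[
\Gamma^2x^-=Z(z^-),\qquad\Gamma^3x^+=Z(q-q^2p_1-qp_0z^+),\qquad Z(q),\qquad Z\big(q(1-q+q^2)^K\big).
\]
Let $G_{\mathrm{in}}$ be the mixture of their generating functions with probabilities $\mu qp_0$, $\mu$, $\pi_1$, $\pi_2$. It produces the array $Z(\xi)$, where
\[
\xi=\mu(q-q^2p_1)+\pi_1q+\pi_2q(1-q+q^2)^K-\mu p_0q^3\widehat\sigma .
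\]
The number $c/(1-t)$ lies strictly between $q(1-q+q^2)^K$ and $q$. So for a small rational $\mu\in(0,\beta_0)$, we can choose positive rationals $\pi_1,\pi_2$ such that the four probabilities sum to $1$ and the first three terms of $\xi$ sum to $c/(1-t)$. Then
\begin{equation}\label{eq:beta}
(1-t)\xi=c+\beta,\qquad\beta=-(1-t)\mu p_0q^3\widehat\sigma,\qquad|\beta|\leqslant\beta_0 .
\end{equation}

\emph{Step 2: a cycle of six types.} Add types $a_0,\ldots,a_5$ with
\begin{gather*}
G_{a_0}=(1-t)G_{\mathrm{in}}+t\,y_*y_{a_1},\qquad G_{a_1}=y_*y_{a_2},\qquad G_{a_2}=y_{a_3}^M,\\
G_{a_3}=y_{a_4}^N,\qquad G_{a_4}=y_{a_5},\qquad G_{a_5}=y_{a_0}.
\end{gather*}
Each application of $g$ exchanges $\ux$ and $\ox$, and the cycle has even length. Substituting around it, we see that $\ux^{a_0}$ and $\ox^{a_0}$ are both fixed points of the map
\begin{equation}\label{eq:return}
x\longmapsto(1-t)Z(\xi)+t\,\Gamma^2\Big(\big(Y((Y^3x)^N)\big)^M\Big).
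\end{equation}
By \eqref{eq:loc}, this map takes its values in $Z([0,q])$. By \eqref{eq:beta}, it sends $Z(z)$ to $Z(c+\beta+tF(z))$. Hence $\ux^{a_0}=Z(\underline z)$ and $\ox^{a_0}=Z(\overline z)$, where $\underline z$ and $\overline z$ solve \eqref{eq:scalar}.

Conversely, any solution $z$ of \eqref{eq:scalar} determines arrays for $a_0,\ldots,a_5$. Together with the arrays of the circuit, they form a fixed point of $g$ for the types introduced so far. Lemma~\ref{lem:rec} gives $\underline z\leqslant z\leqslant\overline z$. By Lemma~\ref{lem:fold},
\begin{equation}\label{eq:dich}
\underline z=\overline z\ \text{ if }\widehat\sigma<0,\qquad\qquad\underline z\leqslant z_0<z_2\leqslant\overline z\ \text{ if }\widehat\sigma\geqslant0 .
\end{equation}

\emph{Step 3: the root.} Let $\nu=\varepsilon/3$. Apply Lemma~\ref{lem:step} with $\tau$ strictly between $U_{1,1}(z_2)$ and $U_{1,1}(z_0)$. It gives exponents $\widetilde N,\widetilde M$ such that the corresponding function $\widetilde H$ has $\widetilde H_{1,1}(z_0)\leqslant\nu$ and $\widetilde H_{1,1}(z_2)\geqslant1-\nu$. Add a type $a_6$ and the root type $o$, with
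\[
G_{a_6}=y_{a_4}^{\widetilde N},\qquad G_o=(1-\nu)\,y_{a_6}^{\widetilde M}+\nu\,y_o .
\]
By Lemma~\ref{lem:rec},
\[
d=(1-\nu)\big(\widetilde H(\overline z)-\widetilde H(\underline z)\big)+\nu Ad .
\]
If $\widehat\sigma<0$, then \eqref{eq:dich} gives $d=\nu Ad$, so $d\equiv0$. If $\widehat\sigma\geqslant0$, it gives $d_{1,1}\geqslant(1-\nu)(1-2\nu)\geqslant1-\varepsilon$. In that case $d>0$ everywhere by \eqref{eq:irr}, since $\widetilde H$ is non-decreasing.

\emph{Step 4: the duration.} Let $\widehat\sigma<0$ and $\kappa<\infty$. Then $\ux=\ox$ for all types. The Jacobian of $g$ at this point is block triangular, and we bound its diagonal blocks.

On the circuit, the derivative of $g(x)^a$ with respect to $x^b$ has norm at most the mean number of type $b$ children of a type $a$ vertex. So this block has spectral radius less than $1$. The block of $a_6$ is zero, and that of $o$ has norm at most $\nu$. For the cycle, the sixth power of any non-zero eigenvalue is an eigenvalue of the derivative of \eqref{eq:return}. That map has its range in a line, so the only possible non-zero eigenvalue of its derivative is $tF'(\underline z)\in[0,1)$.

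The Jacobian therefore has spectral radius less than $1$. The sequences $g^{2n}(0)$ and $g^{2n}(1)$ converge to the fixed point, so they do so geometrically fast. Lemma~\ref{lem:rec} now gives the exponential tail.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Apply Proposition~\ref{prop:detect} to the first circuit of Proposition~\ref{prop:signal}. For finite $\kappa\geqslant5$, the number $\widehat\sigma$ has the sign of $s_\kappa(\theta)$, which gives (1) and (2).

The circuit of Lemma~\ref{lem:avail} and the types added in Proposition~\ref{prop:detect} do not depend on the program, so they can be built into the algorithm. It remains to expand the polynomials that arise from \eqref{eq:system} in Lemmas~\ref{lem:shift} and~\ref{lem:diff}, to separate their terms by sign, and to choose $\eta$. If $\Phi$ has bounded degree, these are $O(r)$ polynomials of bounded degree in $O(r)$ variables, and all of this takes polynomial time. \qed

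\subsection{Proofs of Theorems~\ref{thm:undec} and~\ref{thm:phase}, and of Corollary~\ref{cor:primes}}\label{sec:conseq}

A \emph{polynomial automaton} has a state $c_n(k)\in\R^m$ at each time $n\geqslant0$ and cell $k\in\mathbb Z$. It evolves by
\[
c_{n+1}(k)=\Psi\big(c_n(k-1),c_n(k),c_n(k+1),\theta\big),
\]
where $\Psi$ is a polynomial map with rational coefficients and $\Psi(0,0,0,\theta)=0$. The initial state $c_0(0)$ is a rational vector, and $c_0(k)=0$ for $k\neq0$.

Every finite-state nearest-neighbour cellular automaton started from one non-quiescent cell has this form. Code the quiescent state by $0$ and the other states by unit vectors. Then the indicator of each state is an affine function, and $\Psi$ has degree at most $3$. This includes a Turing machine started on a blank tape, where each cell holds a tape symbol and, if the head is there, the control state.

\begin{lemma}\label{lem:ca}
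From a polynomial automaton and a rational polynomial $f$ on $\R^m$, one can construct a program with output $s_\kappa(\theta)=f(c_\kappa(0))$. For $i,j\geqslant1$, the first coordinate of its vector $v_{i,j}$ equals $f(0)$ or some $f(c_n(k))$. If $\Psi$ and $f$ have bounded degrees, then so does the program, and the construction takes polynomial time.
\end{lemma}

\begin{proof}
Put $\alpha_{i,j}=c_n(k)$ if $(i,j)=(1+n+k,1+n-k)$ with $|k|\leqslant n$, and $\alpha_{i,j}=0$ at all other points of $\mathbb Z^2$. For $i,j\geqslant1$,
\[
\alpha_{i,j}=\Psi(\alpha_{i-2,j},\alpha_{i-1,j-1},\alpha_{i,j-2},\theta)+[i=j=1]\,c_0(0).
\]
Let $w_{i,j}=(1,\alpha_{i,j},\alpha_{i-1,j},\alpha_{i,j-1})$ for $i,j\geqslant1$, and let $w=0$ on the axes. The three states on the right above are components of $w_{i-1,j}$ and $w_{i,j-1}$. Also $[i=1]$ and $[j=1]$ are one minus the first coordinates of these two vectors. So $w$ satisfies a recurrence of the form \eqref{eq:program}.

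The block $(w_{i+a,j+b})_{0\leqslant a,b\leqslant2}$ is obtained by nine applications of this recurrence from the vectors $w_{i-1,j+b}$ and $w_{i+a,j-1}$. These belong to the blocks at $(i-1,j)$ and $(i,j-1)$, or are zero when $i=1$ or $j=1$ respectively. So the blocks, set to zero on the axes, also satisfy a recurrence of the form \eqref{eq:program}. Let $v_{i,j}$ be the block at $(i,j)$, preceded by the coordinate $f(\alpha_{i+2,j+2})$. Since $\alpha_{\kappa+1,\kappa+1}=c_\kappa(0)$, this program has the required output. The remaining claims are clear from the construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We use Turing machines that start on a blank tape and that, if they halt, do so at the origin and stay there. Halting is undecidable for such machines. Let $\iota$ be the affine function indicating that a cell holds the halting state, so that $\iota(0)=0$. The programs below do not involve $\theta$, and we use the finite law $\chi_0$.

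(1) Apply Lemma~\ref{lem:ca} with $f=\iota-1$. The output is $0$ if the machine has halted by time $\kappa$, and $-1$ otherwise. By Theorem~\ref{thm:main}, the resulting law belongs to the first class if the machine never halts, and to the second if it halts.

(2) Apply Lemma~\ref{lem:ca} with $f=\iota$, and use the second circuit of Proposition~\ref{prop:signal} in Proposition~\ref{prop:detect}. If the machine never halts, then $\widehat\sigma=0$ and $d_{1,1}\geqslant1-\varepsilon$. If it halts, then $\widehat\sigma<0$ and there are no draws.

(3) For finite $\kappa$, Lemma~\ref{lem:rec} describes $\ux$ and $\ox$ as the extreme fixed points of a rational polynomial map of a finite-dimensional cube. So the existence of draws is a first-order sentence about the ordered field of reals. Such sentences are decidable by Tarski's theorem \cite{Tarski}.

Now fix a language in EXPTIME. From a word of length $n$ we can build, in polynomial time, a machine that writes the word, tests it for membership, and halts if and only if it belongs to the language. If this machine halts, it does so before time $\kappa=5+2^{P(n)}$, for a fixed polynomial $P$. The law from (1) is constructed in polynomial time, and it has draws at this $\kappa$ exactly when the word belongs to the language. This proves hardness. The last claim follows from the time hierarchy theorem.
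\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
(1) Run the enumeration that defines $O$ for $n$ steps. Let $J_n$ be the union of the intervals $[a+1/n,b-1/n]$ over the listed intervals $(a,b)$ with $b-a>2/n$, and let $J_0=\emptyset$. The sets $J_n\cap[0,1]$ increase to $O$. Let $f_n$ be the integer polynomial obtained by clearing denominators, with a positive factor, in
\[
-\prod(\theta-a')(\theta-b'),
\]
where the product is over the components $[a',b']$ of $J_n$. Then $\{f_n\geqslant0\}=J_n$ and $f_0=-1$.

Consider a Turing machine whose head carries a real register $R$. The machine never reads $R$. Depending on its control state, it may replace $R$ by $0$, $R+1$, $R-1$ or $\theta R$. A second real register stays at the origin and starts at $-1$. For $n=1,2,\ldots$, the machine computes the coefficients of $f_n$ on its tape, forms $R=f_n(\theta)$ by Horner's rule, returns to the origin, and copies $R$ into the second register.

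This is a polynomial automaton. Indeed, give each cell two extra real coordinates, which are zero when the corresponding register is elsewhere. Each is updated by a finite sum of terms, each a product of state indicators with a polynomial in the registers and $\theta$. By Lemma~\ref{lem:ca}, there is a program with output $f_{n(\kappa)}(\theta)$, where $n(\kappa)$ is non-decreasing and unbounded. Theorem~\ref{thm:main} gives a family with $\mathcal D_\kappa=J_{n(\kappa)}\cap[0,1]$, and with $d_{1,1}\geqslant1-\varepsilon$ on this set.

(2) If $\theta_c\in[0,1]$ is upper semicomputable, then $(\theta_c,1]$ is effectively open, and the family from (1) has the stated properties. Conversely, take any affine family. For rational $a$ and finite $\kappa$, the statement that $\mathcal D_\kappa$ contains a point less than $a$ is decidable, again by Tarski's theorem. A rational $a$ exceeds $\theta_c$ exactly when $a>1$ or this statement holds for some finite $\kappa\geqslant5$. So these rationals are computably enumerable.
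\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:primes}]
By a theorem of Fischer \cite{Fischer}, there is a finite-state nearest-neighbour cellular automaton, started from one non-quiescent cell, in which that cell lies in a designated set of states at time $n$ if and only if $n$ is prime. Let $f+1$ be the indicator of this set, and apply Lemma~\ref{lem:ca} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}\label{sec:poisson}

From the earlier notation we keep only that of \S\ref{sec:rec}. Let $\lambda=e^{1+2p}$. There is one type, and
\[
g(x)=\exp\big(-\lambda p_1[i=\kappa-1]-\lambda Ax\big).
\]

\subsubsection{Proof of part (1)}
Put $a=\lambda p$ and $b=\lambda(1-p)$. Then
\begin{equation}\label{eq:blogb}
b\log b\leqslant\lambda(1-p)(1+p)<\lambda .
\end{equation}
In this part only, set $\ux_{i,\kappa}=\ox_{i,\kappa}=1$. We prove $\ux_{i,j}=\ox_{i,j}$ by downward induction on $i+j$. By Lemma~\ref{lem:rec} and the induction hypothesis, the pairs $(\ux_{i,j},\ox_{j,i})$ and $(\ox_{i,j},\ux_{j,i})$ both solve
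\[
x=\exp(-a\,\ox_{j,i+1}-by),\qquad y=\exp(-a\,\ox_{i,j+1}-bx).
\]
Eliminating $y$ gives a map in $x$ whose derivative at a fixed point is $b^2xy$. If $\ux_{i,j}<\ox_{i,j}$, this map has a fixed point $x\in[\ux_{i,j},\ox_{i,j}]$ with $b^2xy\geqslant1$, since it cannot cross the diagonal downwards at two consecutive fixed points.

A richer opponent is no easier to beat \cite[Lemma 1]{KPRS}. So $x\leqslant\ox_{i,j}\leqslant\ox_{i,j+1}$ and $y\leqslant\ox_{j,i}\leqslant\ox_{j,i+1}$. Therefore $xy\leqslant e^{-\lambda(x+y)}$, and
\[
1/b\leqslant\sqrt{xy}\leqslant e^{-\lambda\sqrt{xy}}\leqslant e^{-\lambda/b}.
\]
This contradicts \eqref{eq:blogb}. \qed

\subsubsection{Proof of part (2)}
Now $p_{\pm1}=p$. We first study the solutions $x:\mathbb Z^2\to[0,1]$ of
\begin{equation}\label{eq:entire}
x=\exp(-\lambda Ax),
\end{equation}
with $A$ given by \eqref{eq:AY} on all of $\mathbb Z^2$. We show that for small $p$ every such solution is unstable. All error terms below are uniform over the solutions and over $\mathbb Z^2$.

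\emph{Step 1: an a priori bound.} Write $\lambda x=e^h$. Then $h$ is bounded and $h=1+2p-Ae^h$. Let $L(y)=1+2p-e^y$. Since $A$ is an average, $\sup h\leqslant L(\inf h)$ and $\inf h\geqslant L(\sup h)$. As $L$ is decreasing,
\[
\sup h\leqslant L(L(\sup h)),\qquad\inf h\geqslant L(L(\inf h)).
\]
The function $L$ has a fixed point in $(0,p)$. The derivative of $L\circ L$ is $\exp\{2p-(e^y-1-y)\}$. It is at most $e^{2p}$ everywhere, and at most $e^{-p}$ for $|y|\geqslant3\sqrt p$ when $p$ is small. Integrating from the fixed point, we find an absolute constant $C$ such that $L(L(y))<y$ for $y>C\sqrt p$, and $L(L(y))>y$ for $y<-C\sqrt p$. Hence $h=O(\sqrt p)$.

\emph{Step 2: a discrete Allen-Cahn equation.} Write $h=m-\phi$, where $m$ is symmetric and $\phi$ is antisymmetric under $(i,j)\mapsto(j,i)$. Let $\Delta_1$ and $\Delta_2$ be the second differences in $i$ and $j$, and let $\Delta=\Delta_1+\Delta_2$. The equation for $h$ and its transpose read
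\[
m-\phi+e^{m+\phi}+p\Delta_1e^{m+\phi}=1+2p,\qquad m+\phi+e^{m-\phi}+p\Delta_2e^{m-\phi}=1+2p .
\]
Their average is $m+e^m\cosh\phi=1+2p+O(p^{3/2})$. This gives first $m=O(p)$ and then, with $\phi=\sqrt{12p}\,\varphi$,
\begin{equation}\label{eq:m}
m=p(1-3\varphi^2)+O(p^{3/2}).
\end{equation}
Half their difference is $m\phi+\phi^3/6+\frac p2\Delta\phi=O(p^2)$. Let $\mathcal N=\frac12\Delta+2$, which takes half the sum over the four lattice neighbours. Substituting \eqref{eq:m}, we obtain
\begin{equation}\label{eq:AC}
\varphi+\varphi^3=\mathcal N\varphi+O(\sqrt p).
\end{equation}

\emph{Step 3: bounds near the diagonal.} Taking suprema in \eqref{eq:AC} gives $|\varphi|\leqslant1+o(1)$ as $p\to0$. Let $M_k$ be the limit superior, as $p\to0$, of the supremum of $|\varphi_{i,j}|$ over all solutions and all $(i,j)$ with $|i-j|=k$. Antisymmetry and \eqref{eq:AC} give
\[
M_0=0,\qquad M_k\leqslant1,\qquad M_k+M_k^3\leqslant M_{k-1}+M_{k+1}\quad(k\geqslant1).
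\]
Applying the last inequality with $k=1,2,1,3,2,1$ in turn, we get
\[
M_1\leqslant0.69,\quad M_2\leqslant0.92,\quad M_1\leqslant0.65,\quad M_3\leqslant0.98,\quad M_2\leqslant0.901,\quad M_1\leqslant0.64 .
\]
Let $(r_0,r_1,r_2,r_3)=(100,51,15,3)$, with $r_k=0$ for $k\geqslant4$ and $r_{-k}=r_k$. For $k=0,1,2,3$, the sums $r_{k-1}+r_{k+1}$ are $102$, $115$, $54$, $15$. The numbers $(1+3M_k^2)r_k$ are at most $100$, $114$, $52$, $12$. So we can fix an integer $n$ with
\begin{equation}\label{eq:test}
\cos\Big(\frac{\pi}{2n}\Big)(r_{k-1}+r_{k+1})>(1+3M_k^2)\,r_k\qquad\text{for }0\leqslant k\leqslant3 .
\end{equation}

\emph{Step 4: instability.} Define a non-negative array with finite support by
\[
\delta_{i,j}=r_{i-j}\cos\Big(\frac{\pi(i+j)}{2n}\Big)\,[\,|i+j|<n\,].
\]
The derivative at $x$ of the second iterate of the map in \eqref{eq:entire} sends $\delta$ to $J\delta=e^hA(e^hA\delta)$. By Step 1 and \eqref{eq:m},
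\[
J\delta=e^{2m}\delta+p\Delta\delta+O(p^{3/2})=\delta+2p\big\{\mathcal N\delta-(1+3\varphi^2)\delta\big\}+O(p^{3/2}).
\]
On the support of $\delta$, with $k=|i-j|$, we have $\mathcal N\delta=\cos(\frac\pi{2n})(r_{k-1}+r_{k+1})\,\delta/r_k$. So \eqref{eq:test} shows that, for all sufficiently small $p$ and every solution of \eqref{eq:entire},
\begin{equation}\label{eq:unstable}
J\delta>\delta\quad\text{on the support of }\delta .
\end{equation}

\emph{Step 5: back to the game.} Fix such a $p$, and suppose that $\ux=\ox$ for infinitely many finite $\kappa$. For these $\kappa$, the common array $x$ is a fixed point of $g$, with entries in $(0,1)$. Move the origin to $(\lfloor\kappa/2\rfloor,\lfloor\kappa/2\rfloor)$. Along a subsequence, these arrays converge entrywise to a solution of \eqref{eq:entire}. The strict inequalities \eqref{eq:unstable} involve finitely many entries, so for some large $\kappa$ they hold for the derivative of $g^2$ at $x$.

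For small $s>0$, we then have $x+s\delta\leqslant1$ and $g^2(x+s\delta)\geqslant x+s\delta$. The latter follows from \eqref{eq:unstable} on the support of $\delta$, and from the monotonicity of $g^2$ elsewhere. By induction, every iterate $g^{2l}(1)$ is at least $x+s\delta$. So $\ox\geqslant x+s\delta$, a contradiction.

Thus $d\not\equiv0$ for all large $\kappa$. Finally, $d=g(\ux)-g(\ox)\geqslant\lambda e^{-\lambda}Ad$. Iterating this inequality and using \eqref{eq:irr} shows that $d>0$ everywhere. \qed

\end{document}
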